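# AdaBoost Almost Never Maximizes the Margin: A Square-Root Law for Random Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exhaustive AdaBoost is known to miss the maximum margin on specially constructed inputs. We prove that it misses it on almost every input. Let $M$ be a uniformly random $m\times N$ sign matrix with $N/m\to\infty$ and $\log N=o(m)$, and let $\gamma$ be its maximum margin. With probability tending to one, AdaBoost with learning rate $\nu\in(0,1]$ has asymptotic margin at most $(1-c_0\nu)\gamma$, where $c_0>0$ is an absolute constant. This holds for every positive initial distribution and every tie rule, and even for the average margin. When $\log N\ge m^{4/5}$ we find the exact constant. From the uniform start, after a short transient and up to round $\exp(m^{1/20})$, the margin is $(\sqrt{1-\nu/2}+o(1))\gamma$, the example weights follow a Gamma law, and no hypothesis is selected twice. Standard AdaBoost therefore stalls at $1/\sqrt2$ of the maximum margin, with exponentially distributed weights.

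## 1 Introduction

Exhaustive AdaBoost [9] is a deterministic iteration on the weights of $m$ training examples. Its input is a matrix $M\in\{-1,+1\}^{m\times N}$ recording which of $N$ weak hypotheses classify which examples correctly. Each round adds the hypothesis of largest edge to a weighted vote and moves weight toward the examples it gets wrong. A central reason for studying this iteration as a dynamical system is to learn what margin the vote attains [18, 21]. Its known failures come from carefully built matrices. The weights can approach a cycle with suboptimal margin [18], and they can fail to approach any cycle [24]. Such examples leave open what the algorithm does on a typical matrix.

**The mathematical result.** We show that suboptimal margins are the rule. For $m\ll N\le e^{o(m)}$, on all but a vanishing fraction of the $2^{mN}$ sign matrices, AdaBoost loses a constant fraction of the maximum margin, however long it runs and whatever its positive starting weights. The proof assumes nothing about cycling, ties, or the existence of limits.

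For large hypothesis classes we also determine what the algorithm does instead. The weights keep moving, but their histogram settles at the exponential distribution. The selected edges settle at $\sqrt2\,\gamma$ and the margins at $\gamma/\sqrt2$. With learning rate $\nu$, the fraction of the maximum margin attained is $\sqrt{1-\nu/2}$, the square root of the classical guarantee.

The paper makes three contributions:

1. A constant-factor failure of margin maximization on almost every matrix, for infinite time and every fixed learning rate. The relative loss is of order exactly $\nu$ (Theorem 1).
2. The exact margin and the limiting law of the weights for large random hypothesis classes, over a stretched-exponential number of rounds (Theorem 2 and Corollary 3).
3. A method for analyzing AdaBoost away from cycles, which pairs an inequality in forward time with one in reversed time (Section 4).

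## 2 Related work

Schapire, Freund, Bartlett and Lee [21] showed that AdaBoost attains at least half the maximum margin. Rätsch and Warmuth [15] refined this to a bound that is asymptotic to $\gamma/2$ for small $\gamma$. Rudin, Schapire and Daubechies [19] proved that bound tight when the weak learner need not return the best hypothesis. For the exhaustive algorithm, the same authors found an $8\times8$ matrix with cycles of margin $1/3$ and maximum margin $3/8$ [18]. They later asked whether AdaBoost always cycles [20], and Wang [24] gave a counterexample using a product of two small instances. Telgarsky [22] showed that small learning rates give nearly maximal margins, including the guarantee $(1-\nu/2)\gamma$ for a closely related step size.

Breiman [4] conjectured that AdaBoost is ergodic, so that its weights eventually resemble samples from a stationary law. Belanich and Ortiz [1] proved convergence of time averages under additional conditions. Neither work identifies such a law.

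### 2.1 Boosting on high-dimensional random data

Liang and Sur [14] and Chinot, Kuchelmeister, Löffler and van de Geer [5] study boosting on random features. They take the learning rate small enough for the output to approximate a maximum margin classifier. Tiomoko [23] derives high-dimensional limits for several boosting methods, including greedy least squares boosting over a fixed number of rounds. We study greedy selection under the exponential loss at any fixed learning rate, including $\nu=1$, and over much longer times.

### 2.2 Random polytopes and logistic dynamics

Lemma 4(a) is a sharp-constant form of a known inclusion for random sign polytopes [10, 12]. The exponential tilting of caps of the cube follows Dyer, Füredi and McDiarmid [8]. The chain in Appendix A.7 is the Beverton–Holt population model in a random environment, and the Gamma stationary law of its diffusion limit is classical [6]. The new work is to connect these objects to a deterministic run of AdaBoost on one fixed matrix.

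## 3 The AdaBoost margin problem and main results

For $f\in\mathbb R^m$ write $\langle f\rangle=m^{-1}\sum_i f(i)$ and $\|f\|=\langle f^2\rangle^{1/2}$. Products and functions of such vectors are taken coordinatewise. For $a\in\mathbb R^N$, the usual norms are $|a|_1$ and $|a|_2$. The columns of $M$ are $M_1,\dots,M_N$.

We rescale the distribution $D_t$ on examples to $w_t=mD_t$, so that $\langle w_t\rangle=1$. Fix a *learning rate* $\nu\in(0,1]$. Standard AdaBoost has $\nu=1$. Round $t$ selects a column $h_t=M_{j_t}$ maximizing the *edge* $\langle w_tM_j\rangle$, and sets

$$r_t=\langle w_th_t\rangle,\qquad \alpha_t=\nu\operatorname{artanh}r_t,\qquad \tau_t=\tanh\alpha_t,$$

$$w_{t+1}=w_te^{d_t-\alpha_th_t}=w_t\,\frac{1-\tau_th_t}{1-\tau_tr_t}.\tag{1}$$

The scalar $d_t$ normalizes the weights. Let $V_T=\sum_{t<T}\alpha_th_t$ and $\Lambda_T=\sum_{t<T}\alpha_t$. The *margin* and the *average margin* after $T$ rounds are

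$$\theta_T=\min_iV_T(i)/\Lambda_T,\qquad \bar\theta_T=\langle V_T\rangle/\Lambda_T\ \ge\ \theta_T.$$

The *maximum margin* is

$$\gamma=\max_{\lambda\in\Delta^{N-1}}\min_i(M\lambda)_i=\min_{D\in\Delta^{m-1}}\max_j(D^\top M)_j.$$

From now on $M$ has independent uniform $\pm1$ entries, $m\to\infty$, and

$$\rho=\sqrt{2\log(N/m)/m}.$$

"With high probability" means with probability $1-o(1)$.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Fix $\nu\in(0,1]$, and suppose $N/m\to\infty$ and $\log N=o(m)$. With high probability, $\gamma=(1+o(1))\rho$ and, for every strictly positive initial distribution and every maximizing tie rule,*

$$(1-\nu/2)\gamma\ \le\ \liminf_{T\to\infty}\theta_T\ \le\ \limsup_{T\to\infty}\bar\theta_T\ \le\ (1-c_0\nu)\gamma.$$

*The same holds for the negation-closed matrix $[M\mid -M]$.*

The first inequality is the classical guarantee, and the last is the new bound.

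**Theorem 2.** *Fix $\nu\in(0,1]$ and suppose $m^{4/5}\le\log N=o(m)$. Start from the uniform distribution and break ties by smallest index. Put $T_*=\exp(m^{1/20})$. With high probability, the following hold uniformly for $\rho^{-2}\log^2m\le T\le T_*$.*

*(a) Both $\theta_T$ and $\bar\theta_T$ equal $(\sqrt{1-\nu/2}+o(1))\gamma$.*

*(b) In all but $o(T)$ rounds $t<T$, we have $r_t=(1+o(1))\gamma/\sqrt{1-\nu/2}$, and the empirical distribution of the coordinates of $w_t$ is within Kolmogorov distance $o(1)$ of the Gamma law whose shape and rate both equal $2/\nu-1$.*

*(c) The indices $j_0,\dots,j_{T-1}$ are distinct.*

**Corollary 3.** *In the setting of Theorem 2, standard AdaBoost has margin $(1/\sqrt2+o(1))\gamma$. In almost all rounds its edge is $(\sqrt2+o(1))\gamma$ and its rescaled weights are asymptotically exponential with mean one.*

Section 4 explains the arguments, and Appendix A contains the complete proofs.

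| Notation | Meaning |
|---|---|
| $w_t,\ h_t,\ r_t$ | Rescaled weights, selected column, selected edge |
| $\mu_j=\langle M_j\rangle,\ \ \delta_j=(\rho-\lvert\mu_j\rvert)_+$ | Mean and *deficit* of column $j$ |
| $s_t=\langle w_t^2\rangle$ | Second moment of the weights |
| $\beta_t\approx\rho/\sqrt{s_t}$ | Bias of the selected column per unit of weight |

## 4 Proof architecture

The best of $N$ random columns can depart from pure noise only by a limited amount. A maximum margin vote spends essentially all of that amount on large column means. AdaBoost must spend part of it on keeping the weights from dispersing, and this lowers the margin.

### 4.1 Confinement costs margin

A vote with margin close to $\rho$ must be concentrated on columns of small deficit (Lemma 4). Any run of AdaBoost has frequent rounds with edge $O(\rho)$, and in those rounds a fixed fraction of the weights are of order one (Lemma 6). Between two suitable such rounds, the increment of the vote is nearly constant on many examples. This is exponentially unlikely for a given set of random columns, and there are too few columns of small deficit for such a set to occur among them (Lemma 5). Summing the resulting deficits over time proves Theorem 1.

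### 4.2 The selected column is a sequence of biased coins

For Theorem 2 we reveal only the selected columns. A newly selected column then behaves, against a large family of tests, like independent signs with means $\tanh(\beta_tw_t(i))$ (Lemma 8). Its edge is about $\beta_ts_t$ and its mean is about $\beta_t$.

### 4.3 No hypothesis returns

This description would fail if an old column were selected again. We compare the weights with a one-dimensional chain of random Möbius maps. The chain is increasing in its starting point, which depresses the edges of recent columns. It also forgets its starting point, which controls older columns. Every old column stays a constant factor below the best edge (Proposition 13).

### 4.4 Two inequalities and a perfect square

Put $z_t=(2-\nu)s_t-2$. Jensen's inequality $\langle\log w_T\rangle\le0$ gives

$$\sum_{t<T}\beta_t^2s_tz_t\le o(T\rho^2).$$

Next we read the run backward and use $\beta_t(2-w_{t+1})$ to predict $h_t$. Distinct random columns cannot be predicted too well, and this gives

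$$-\sum_{t<T}\beta_t^2z_t\le o(T\rho^2).$$

Multiplying the first inequality by $2-\nu$, the second by $2$, and adding gives $\sum_{t<T}\beta_t^2z_t^2=o(T\rho^2)$. Thus $s_t$ is usually close to $2/(2-\nu)$, which determines every constant in Theorem 2.

## 5 The external inputs

The proofs involve no computer calculation. We use the inequalities of Hoeffding, Berry–Esseen and Efron–Stein, the symmetrization and contraction inequalities (see [3] for the concentration tools), and four further results.

**(T1) The $\varepsilon$-net theorem** [2]. Draw $N\ge\max(m+1,8/p)$ independent points from a law on $\mathbb R^m$. The probability that some closed halfspace of measure at least $p$ contains none of them is at most $2(2eN/(m+1))^{m+1}2^{-pN/2}$.

**(T2) The Vapnik–Chervonenkis inequality** [7, Theorem 12.5]. Draw $m$ independent points from a law on $\mathbb R^k$, with $k<m$. The probability that the empirical and true measures of some slab differ by more than $u$ is at most $8(em/(k+1))^{2(k+1)}e^{-mu^2/32}$.

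**(T3) The Kolmogorov–Rogozin inequality** [17]. Let $\xi_j$ be independent signs, each taking both values with probability at least $1/3$. Then $\sum_ja_j\xi_j$ lies in any given interval of length $\ell$ with probability at most $C\ell\,(\sum_j\min(a_j^2,\ell^2))^{-1/2}$, where $C$ is absolute.

**(T4) Hoffman's bound** [13]. For every matrix $\mathsf A$ there is a constant $C_{\mathsf A}$ such that, whenever $\{x:\mathsf Ax\le\mathsf b\}$ is nonempty, every point $x$ is within $\ell_1$-distance $C_{\mathsf A}\|(\mathsf Ax-\mathsf b)_+\|_\infty$ of that set.

## 6 Discussion

### 6.1 Implications for boosting theory

On random instances, AdaBoost at a fixed learning rate does not compute the maximum margin classifier. A learning rate tending to zero is necessary as well as sufficient for the relative margin loss to vanish. Experiments have found that AdaBoost gives up some minimum margin while obtaining larger margins overall [11, 16]. There is no such compensation here, since even its average margin is below the best possible minimum margin.

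Theorem 2 gives a high-dimensional form of Breiman's picture, in which the histogram of the weights has an explicit stationary law. It also shows that on these instances no cycle of hypotheses is completed within any polynomial number of rounds.

### 6.2 Scope and limitations

The uniform law on matrices models labels that are independent of the hypotheses. The results therefore concern optimization and make no claim about test error. The constant $c_0$ produced by our proof is very small, and Theorem 1 does not cover $N=O(m)$.

The exact constant is proved only for the class sizes and times in Theorem 2. We conjecture that it remains $\sqrt{1-\nu/2}$ throughout the setting of Theorem 1. Whether almost every instance eventually cycles remains open.

## Appendix A Full technical proof

Sections A.1–A.4 prove Theorem 1, and Sections A.5–A.10 prove Theorem 2. Throughout, $\nu$ is fixed, $m$ is sufficiently large, and $P$ is the uniform law on $\{-1,+1\}^m$.

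We begin with two standard facts (compare [19]). With $g=\operatorname{artanh}r_t$, the normalizer is $d_t=\int_{(1-\nu)g}^{g}\tanh x\,dx$. Since $\tanh$ is increasing and concave on $[0,\infty)$,

$$(1-\nu/2)\alpha_tr_t\le d_t\le\alpha_tr_t.\tag{2}$$

For small $r_t$, the lower bound is accurate up to a factor $1+O(r_t^2)$. Also $V_T=\sum_{t<T}d_t-\log(w_T/w_0)$, so

$$0\le\sum_{t<T}d_t-\Lambda_T\theta_T\le\log\bigl(m/\min_iw_0(i)\bigr).\tag{3}$$

### A.1 The geometry of a random sign matrix

Let $\vartheta=\rho\sqrt m$, so that $\vartheta\to\infty$ and $\rho\to0$. We treat $M$ and $[M\mid-M]$ together. In the second case $h_t=\pm M_{j_t}$, and $\gamma$ is the maximum margin of $[M\mid-M]$.

**Lemma 4 (Uniform estimates).** *There is a sequence $\varepsilon_m\to0$ such that the following hold with high probability.*

*(a) For all $w,f\in\mathbb R^m$,*
$$(1-\varepsilon_m)\rho\,\langle wf\rangle\le\max\bigl(\|f\|,\sqrt\rho\,\|f\|_\infty\bigr)\max_j\langle wM_j\rangle.$$

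*(b) For all $a\in\mathbb R^N$, $\ \tfrac14|a|_2-5\rho|a|_1\le\langle(Ma)_-\rangle\le|a|_2+5\rho|a|_1$.*

*(c) If $Ma\ge0$, then $\langle Ma\rangle\le\sum_j|a_j|(\rho-\delta_j)+\varepsilon_m\rho|a|_1$.*

*In particular, $\gamma=(1+o(1))\rho$.*

*Proof.* By a diagonal argument, it suffices to replace $\varepsilon_m$ by any fixed $\varepsilon\in(0,1)$.

(a) By scaling, we must show that $\max_j\langle wM_j\rangle\ge\langle wb\rangle$ whenever $\|b\|\le(1-\varepsilon)\rho$ and $\|b\|_\infty\le\sqrt\rho$. Let $P_b$ be the product law on signs with mean vector $b$. Under $P_b$, the variable $X=\langle w(h-b)\rangle$ is centered and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality gives $(\mathbb EX_+)^2\ge\mathbb EX^2/12$, hence $P_b(X\ge0)\ge1/12$.

Under $P_b$, the log-likelihood ratio $\sum_i\log(1+b_ih_i)$ has mean at most $((1-\varepsilon)^2+o(1))\log(N/m)$ and variance $O(\log(N/m))$. Chebyshev's inequality and a change of measure give $P(X\ge0)\ge(m/N)^{1-\varepsilon}$. Since $m(N/m)^\varepsilon\gg m\log(N/m)$, (T1) puts a column in every such halfspace simultaneously.

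(b) Hoeffding's inequality gives $\Pr(|\mu_j|\ge\rho+u)\le2(m/N)e^{-m\rho u}$ for $u\ge0$. Hence $R^2:=\sum_j(|\mu_j|-\rho)_+^2$ has expectation at most $4/\vartheta^2$. Let

$$Z=\sup\bigl\{\,|\langle(Ma)_-\rangle-\mathbb E\langle(Ma)_-\rangle|\ :\ |a|_2\le200,\ \rho|a|_1\le1\bigr\}.$$

Symmetrization and contraction give
$$\mathbb EZ\le4\,\mathbb E\sup_a\Bigl|\sum_ja_j\mu_j\Bigr|\le4(1+200\,\mathbb ER)=4+o(1).$$
If $a$ attains the supremum defining $Z$, changing $M_{ij}$ lowers $Z$ by at most $2|a_j|/m$. Efron–Stein therefore gives $\operatorname{Var}Z=O(1/m)$, and $Z\le5$ with high probability. By homogeneity, the deviation for any $a$ is then at most $|a|_2/40+5\rho|a|_1$. The moment bound used in (a) gives $|a|_2/\sqrt{12}\le\mathbb E\langle(Ma)_-\rangle\le|a|_2/2$, and (b) follows.

(c) By (b), $|a|_2\le20\rho|a|_1$. Also $\langle Ma\rangle\le\sum_j|a_j|(\rho-\delta_j)+R|a|_2$, and $R\to0$ in probability.

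Finally, (a) with $f=1$ bounds $\gamma$ from below, and (c) applied to an optimal vote bounds it from above. ∎

Since $0<\gamma<1$, every run with positive weights is well defined. Moreover $r_t\ge\gamma\ge\rho/2$ and $\alpha_t\ge\nu\rho/2$.

### A.2 Confinement forces a deficit

Put $q=10^{-6}$. Choose an absolute constant $K$ so that the bound in (T3) is below $q/2$ whenever
$$\sum_j\min(a_j^2,\ell^2)\ge K\ell^2.$$
We call such a vector *$\ell$-spread*. A set $S$ of columns is *confining* if there are $\ell>0$ and an $\ell$-spread $a$ supported on $S$ such that at least $qm$ coordinates of $Ma$ lie in an interval of length $\ell$.

**Lemma 5 (Deficit of confining sets).** *With high probability, every confining $S$ with $|S|\le m/\vartheta$ satisfies $\sum_{j\in S}\delta_j\ge q^2/(200\rho)$.*

*Proof.* Fix $S$ of size $k\le m/\vartheta$ and signs $(\sigma_j)_{j\in S}$. Tilt each entry $M_{ij}$, $j\in S$, by the density $e^{\rho\sigma_jM_{ij}}/\cosh\rho$. The rows remain independent and identically distributed. If $S$ is confining, some slab in $\mathbb R^S$ has empirical measure at least $q$ and, by (T3), tilted measure below $q/2$. By (T2), this has tilted probability at most $e^{-mq^2/128+o(m)}$.

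Consider the event that $\sigma_j\mu_j=|\mu_j|$ for all $j\in S$ and $\sum_{j\in S}\delta_j<q^2/(200\rho)$. On this event, the density of the original law with respect to the tilted law is at most

$$\prod_{j\in S}e^{m\rho^2/2-m\rho(\rho-\delta_j)}\le(m/N)^ke^{mq^2/200}.$$

Now take a union bound over sets and signs, using
$$\sum_{1\le k\le m/\vartheta}\binom Nk2^k(m/N)^k\le\sum_{1\le k\le m/\vartheta}(2em/k)^k=e^{o(m)}.\qquad∎$$

### A.3 Rounds with a small edge

Fix a matrix satisfying Lemmas 4 and 5, and any run on it. Call round $t$ *good* if $r_t\le(1+3\nu)\gamma$. Put $\ell=576\sqrt\nu$, and call row $i$ *central* in round $t$ if $|\log w_t(i)|\le\ell/4$.

**Lemma 6 (Weights in a good round).** *In a good round $t$, any set of at most $pm$ rows, where $p\ge\rho$, has $D_t$-mass at most $6\sqrt p$. At least $m/300$ rows are central.*

*Proof.* Lemma 4(a) gives $\langle w_tf\rangle\le(1+5\nu)\max(\|f\|,\sqrt\rho\|f\|_\infty)$. Taking $f$ to be an indicator proves the first claim. Together with Markov's inequality, it shows that $\bar w=\min(w_t,\rho^{-1/4})$ has mean $1-o(1)$. Taking $f=\bar w$ gives $\|\bar w\|\le1+5\nu$, so $\langle(\bar w-1)^2\rangle\le36\nu$.

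If $\nu\le1/576$, then at least three quarters of the rows have $|w_t-1|\le12\sqrt\nu\le1/2$, and these rows are central. Otherwise, Cauchy–Schwarz shows that a fraction at least $(1/2-o(1))^2/36\ge1/150$ of the rows have $w_t\ge1/2$. A fraction at most $1/300$ have $w_t>300$. The remaining ones satisfy $|\log w_t|\le6\le\ell/4$. ∎

**Lemma 7 (Increments are spread).** *There is an absolute constant $A\ge1$ with the following property. Suppose $u$ is good and $A\le\rho(\Lambda_t-\Lambda_u)\le3000A$. Let $a$ be the net coefficient vector of rounds $u,\dots,t-1$, so that $Ma=V_t-V_u$. Then $a$ is $\ell$-spread.*

*Proof.* Suppose it is not. Then $J=\{j:|a_j|>\ell\}$ has at most $K$ elements, and the restriction $a'$ of $a$ to the complement of $J$ has $|a'|_2\le\sqrt K\ell$. There are at most $6000A/(\nu\rho^2)$ rounds between $u$ and $t$, so $\rho|a'|_1\le\sqrt{6000A/\nu}\,|a'|_2$. Lemma 4(b), applied to $-a'$, gives $\langle(Ma')_+\rangle\le C_1\sqrt A$, where $C_1$ is absolute and independent of $A$.

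Fix a small constant $p>0$ and discard the rows where $Ma'>C_1\sqrt A/p$. By Markov's inequality and Lemma 6, their $D_u$-mass is at most $6\sqrt p$. On the other rows, $D_u$ induces a measure $\pi$ on the patterns $y=(\operatorname{sign}(a_j)M_{ij})_{j\in J}$. Each of these signed columns is available to the algorithm, so
$$\sum_y\pi(y)y_j\le r_u+6\sqrt p\le7\sqrt p\qquad(j\in J).$$

Consider the linear system $0\le\pi'\le\pi$, $\ \sum_y\pi'(y)y_j\le0$ for $j\in J$. It has the solution $0$, and its matrix depends only on $|J|\le K$. By (T4), it has a solution within $\ell_1$-distance $C_K\sqrt p$ of $\pi$. Choose $p$, depending only on $K$, so that this solution has mass at least $1/2$. Since $e^{-x}\ge1-x$,

$$\langle w_ue^{-Ma}\rangle\ge e^{-C_1\sqrt A/p}\sum_y\pi'(y)e^{-\sum_{j\in J}|a_j|y_j}\ge\tfrac12e^{-C_1\sqrt A/p}.$$

But the left side equals $\exp(-\sum_{v=u}^{t-1}d_v)$, which is at most $e^{-A/4}$ by (2). This is impossible for large $A$. ∎

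### A.4 Proof of Theorem 1

The lower bound follows from (2), (3) and $r_t\ge\gamma$. The same relations and $\theta_T\le\gamma$ give
$$\limsup_{T\to\infty}\Lambda_T^{-1}\sum_{t<T}\alpha_t(r_t-\gamma)\le\nu\gamma.$$
Associate round $t$ with the interval $[\rho\Lambda_t,\rho\Lambda_{t+1})$. By Markov's inequality, good rounds asymptotically cover at least two thirds of $[0,\rho\Lambda_T)$. Cut the half-line into windows of length $3000A$. Asymptotically, at least one third of the windows are at least half covered by good rounds.

Consider such a window. The interval of a good round has length at most $1$. A greedy choice therefore gives at least $(1500A-1)/(A+1)\ge600$ good rounds that start in the window at mutual distances at least $A$. Each has at least $m/300$ central rows. By inclusion–exclusion, two of them, $u<t$, share at least $m/\binom{600}2\ge qm$ central rows.

On those rows, $V_t-V_u=\sum_{v=u}^{t-1}d_v-\log(w_t/w_u)$ lies in an interval of length $\ell$. By Lemma 7, the set $S=\{j_u,\dots,j_{t-1}\}$ is confining. Its size is at most $6000A/(\nu\rho^2)\le m/\vartheta$. Lemma 5 gives

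$$\sum_{v=u}^{t-1}\alpha_v\delta_{j_v}\ge\frac{\nu\rho}2\sum_{j\in S}\delta_j\ge\frac{\nu q^2}{400}.$$

Different windows contribute disjoint sets of rounds. Thus, with $c_1=q^2/(3600000A)$,
$$\liminf_{T\to\infty}\Lambda_T^{-1}\sum_{t<T}\alpha_t\delta_{j_t}\ge c_1\nu\rho.$$

For large $T$ we have $V_T\ge0$. Apply Lemma 4(c) to its net coefficient vector, using $|a_j|\le\sum_{t<T:\,j_t=j}\alpha_t$ and $\rho-\delta_j\ge0$. This gives $\limsup_T\bar\theta_T\le(1-c_1\nu+\varepsilon_m)\rho$. The theorem follows with $c_0=c_1/2$. ∎

### A.5 The law of the selected column

We now assume the hypotheses of Theorem 2. Positive constants $c,C$ and implied constants may depend on $\nu$. Put

$$L=m^{1/15},\qquad\eta=\sqrt{2L/m},\qquad x_0=2000^{-16},\qquad B=6\cdot10^6(2/x_0)^{104}.$$

Since $\rho\ge m^{-1/10}$,

$$\eta=o(\rho^4),\qquad\eta L^2=o(\rho^3),\qquad\log T_*=o(L).\tag{4}$$

**Caps.** Suppose $\langle w_t^4\rangle\le B$, so that $1\le s_t\le\sqrt B$. The function $\psi(x)=x\tanh x-\log\cosh x$ increases on $[0,\infty)$ and equals $x^2/2+O(x^4)$ there. Define $\beta_t>0$ by $m\langle\psi(\beta_tw_t)\rangle=\log(N/m^4)$. Then

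$$\beta_t=\rho s_t^{-1/2}(1+O(\rho^2)).$$

Let $b_t=\tanh(\beta_tw_t)$, and let $P_t$ be the product law on signs with mean vector $b_t$. Set $X_t(h)=m\langle w_t(h-b_t)\rangle$ and define the *cap* $H_t=\{h:X_t(h)\ge-1/\rho\}$. Direct calculation gives $dP/dP_t=(m^4/N)e^{-\beta_tX_t}$.

Under $P_t$, the variable $X_t$ is a sum of independent centered terms. Its variance is of order $m$, and the third absolute moments sum to $O(m)$. Berry–Esseen gives
$$P_t(|X_t|\le1/\rho)\ge(c/\rho-C)m^{-1/2}\ge m^{-1/2}.$$
Therefore

$$P(H_t)\ge m^3/N,\qquad dP/dP_t\le8m^4/N\ \text{ on }H_t.\tag{5}$$

Call round $t$ *regular* if $\langle w_t^4\rangle\le B$, $h_t\in H_t$, and $j_t$ has not been selected before.

**Tests.** Define

$$f_y(x)=\frac x{1+yx},\qquad\chi(x)=\frac1{1+e^x},\qquad J_D(x)=-\int_1^2\chi'(x/8+\lambda D)\,d\lambda.$$

The *test vectors* of round $t$ are:

- $1$, $w_t^2$ and $w_t^4$;
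- $J_D(\log w_t)$, for $1\le D\le2T_*$;
- $(1+y)\,g\,f_y(w_t)$, for $y\ge0$ and $g\in\{1,h_0,\dots,h_{t-1}\}$.

**Lemma 8 (Equidistribution).** *With high probability, every cap contains a column, and the following holds for each $t\le T_*$ such that rounds $0,\dots,t$ are regular. Every test vector $f$ of round $t$ satisfies*

$$|\langle f(h_t-b_t)\rangle|\le\eta\|f\|+3T_*^{-2},\tag{6}$$

*and $h_t(i)=1$ whenever $\beta_tw_t(i)\ge L$.*

*Proof.* The first claim follows from (5) and (T1), since $\log N\le m$.

Let $\mathcal F_t$ be generated by $(j_u,h_u)_{u<t}$. Suppose the earlier rounds are regular and $\langle w_t^4\rangle\le B$. Given $\mathcal F_t$, each unselected column is uniform on the set of vectors that, at its index, would have lost every earlier round. This set contains the complement of $\bigcup_{u<t}H_u$. By (5), its measure is at least $1-8T_*m^4/N\ge1/2$. Hence, for every $\mathcal F_t$-measurable set $E$ of sign vectors,

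$$\Pr(j_t\text{ is new and }h_t\in H_t\cap E\mid\mathcal F_t)\le2N\,P(H_t\cap E)\le16m^4P_t(E).$$

For fixed $f$, Hoeffding's inequality gives $P_t(|\langle f(h-b_t)\rangle|>\eta\|f\|)\le2e^{-L}$. The $P_t$-probability that some row with $\beta_tw_t(i)\ge L$ has sign $-1$ is at most $me^{-2L}$.

The test vectors have an $\mathcal F_t$-measurable $T_*^{-2}$-net, in the supremum norm, of size at most $T_*^5$. Indeed, $J_D$ is $2$-Lipschitz in $D$, and the $i$th coordinate of $(1+y)f_y(w_t)$ moves monotonically from $w_t(i)$ to $1$. A union bound over the net and over $t$ gives failure probability $O(m^4T_*^6e^{-L})=o(1)$. ∎

We work on this event and prove by induction that every round $t\le T_*$ is regular. **In Sections A.6–A.8, fix $t\le T_*$ and assume that all rounds before $t$ are regular.** For $u<t$, (6) gives

$$r_u=\beta_us_u+O(\rho^3),\qquad\langle h_u\rangle=\beta_u+O(\rho^3),\qquad\alpha_u,\tau_u=\nu r_u+O(\rho^3).\tag{7}$$

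In particular $\beta_u,r_u,\alpha_u,\tau_u$ all lie in $[c\rho,C\rho]$. Also $\tau_u\le r_u$. A weight at most doubles in one round, and it does not increase when its row is classified correctly. Lemma 8 therefore gives

$$\|w_u\|_\infty\le CL/\rho\qquad(u\le t).\tag{8}$$

### A.6 Tails of the weights

Write $\omega_u=\alpha_ur_u$. By (2) and (7), $\omega_u/2\le d_u\le\omega_u$, and both $\alpha_u^2$ and $\alpha_u\beta_u$ are at most $(1+o(1))\omega_u$.

**Lemma 9 (Lower tail).** *For $v\le t$ and $x>0$, the fraction of rows with $w_v(i)\le x$ is at most $500x^{1/16}+\rho^2$.*

*Proof.* Fix $D\in[1,m]$. For $u\le v$ put

$$D_u=D+\frac1{200}\sum_{k=u}^{v-1}\omega_k,\qquad F_u=\int_1^2\bigl\langle\chi(\tfrac18\log w_u+\lambda D_u)\bigr\rangle\,d\lambda.$$

In round $u$ the argument of $\chi$ changes by $(d_u-\alpha_uh_u)/8-\lambda\omega_u/200$. Let $J=J_{D_u}(\log w_u)$. Since $|\chi''|\le-\chi'$, Taylor's formula gives

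$$F_{u+1}-F_u\le\frac{\alpha_u}8\langle Jh_u\rangle-\Bigl(\frac1{16}-\frac1{100}-\frac{1+o(1)}{128}\Bigr)\omega_u\langle J\rangle\le\frac{\alpha_u}8\langle Jh_u\rangle-\frac{\omega_u}{25}\langle J\rangle.$$

The bound (6) holds for all values of the parameter $D$ simultaneously, so it applies to $J$:
$$\langle Jh_u\rangle\le\beta_u\langle Jw_u\rangle+\eta\|J\|+3T_*^{-2}.$$
Where $w_u>1/8$ we have $J\le2e^{-D_u}$, so $\langle Jw_u\rangle\le\langle J\rangle/8+2e^{-D_u}$. Everywhere $0\le J\le1/D_u$, so
$$\tfrac18\alpha_u\eta\|J\|\le\tfrac1{64}\alpha_u^2\langle J\rangle+\eta^2/D_u.$$
Since $2/64<1/25$, these estimates give

$$F_{u+1}-F_u\le\omega_ue^{-D_u}+\eta^2/D_u+T_*^{-2}.$$

Now $F_0\le e^{-D}$, $\ \sum_u\omega_ue^{-D_u}\le200e^{-D}$, and $\sum_u1/D_u\le C\rho^{-2}\log T_*$. By (4), $F_v\le201e^{-D}+o(\rho^2)$. A row with $w_v(i)\le e^{-16D}$ contributes at least $1/(2m)$ to $F_v$. This proves the claim for $e^{-16m}\le x\le e^{-16}$, with $o(\rho^2)$ in place of $\rho^2$. Smaller $x$ follow by monotonicity, and larger $x$ are trivial. ∎

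In particular, at least half of the rows have $w_v\ge x_0$, and at least a quarter have $w_v\in[x_0,4]$.

**Lemma 10 (Fourth moment).** *We have $\langle w_t^4\rangle\le B$.*

*Proof.* Put $\Phi_u=\log\langle w_u^4\rangle-104\langle\log(w_u+x_0)\rangle$. The vector $p=w_u/(w_u+x_0)$ is a multiple of a test vector, with $0\le p\le1$ and $\langle p\rangle\ge1/4$. By convexity of $x\mapsto\log(e^x+x_0)$, round $u$ increases $\langle\log(w+x_0)\rangle$ by at least
$$\langle p(d_u-\alpha_uh_u)\rangle\ge\omega_u/8-\alpha_u(\beta_u+2\eta).$$
Also $e^{4(d_u-\alpha_uh_u)}\le1-4\alpha_uh_u+13\omega_u$. By (4) and (8),
$$\eta\|w_u^4\|/\langle w_u^4\rangle\le\eta\|w_u\|_\infty^2=o(\rho).$$
Applying (6) to $w_u^4$, we obtain

$$\Phi_{u+1}-\Phi_u\le\alpha_u\Bigl(104\beta_u-4\frac{\langle w_u^4b_u\rangle}{\langle w_u^4\rangle}+o(\rho)\Bigr).$$

This is always at most $1$. Rows with $w_u\le100$ contribute at most $10^6$ to $\langle w_u^4\rangle$. So if $\langle w_u^4\rangle\ge2\cdot10^6$, the displayed quotient is at least $\frac12\tanh(100\beta_u)\ge49\beta_u$, and $\Phi$ decreases.

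Finally, $\Phi_0\le0$ and $\log x_0\le\langle\log(w_u+x_0)\rangle\le\log2$. It follows that $\Phi_t\le\log(2\cdot10^6)-104\log x_0+1$, which gives the claim. ∎

### A.7 Comparison with a one-dimensional chain

Treat the coefficients of the rounds before $t$ as fixed numbers. With new independent fair signs $\xi_k$, define

$$G_k=\frac{1-\tau_k\xi_k}{1-\tau_kr_k},\qquad W_{k+1}=\frac{G_kW_k}{1+\tau_k\beta_kW_k},\qquad Q_{u,v}f(x)=\mathbb E[f(W_v)\mid W_u=x].$$

Expectations involving this chain are over the $\xi_k$ only. Let $\mathcal C$ be the cone of finite nonnegative combinations of the $f_y$, $y\ge0$. Note that $f_0(x)=x$. Every $f\in\mathcal C$ is nondecreasing and concave, with
$$f(x)\le(1+x)f(1),\qquad|x^kf^{(k)}(x)|\le k!\,f(x).$$

**Lemma 11 (Comparison).** *Let $u\le v\le t$, $f\in\mathcal C$, and $g\in\{1,h_0,\dots,h_{u-1}\}$. Then $Q_{u,v}f\in\mathcal C$, $\ Q_{u,v}f(1)\le Cf(1)$, and*

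$$\bigl|\langle g\,f(w_v)\rangle-\langle g\,Q_{u,v}f(w_u)\rangle\bigr|\le C(v-u)\rho^4f(1).$$

*Proof.* The identity $f_y(Gx/(1+ax))=Gf_{a+yG}(x)$ shows that $\mathcal C$ is preserved. By Jensen's inequality,
$$\mathbb EW_{k+1}\le\frac{\mathbb EW_k}{(1-\tau_kr_k)(1+\tau_k\beta_k\mathbb EW_k)}.$$
So the mean at most doubles in one step, and it does not increase when it exceeds $2r_k/\beta_k=O(1)$. Started at $1$, it stays bounded. This gives $Q_{u,v}f(1)\le Cf(1)$.

For one step, drop the index $k$ from the coefficients. Put $F_\pm(x)=f(x(1\mp\tau)/(1-\tau r))$, $\ \bar F=(F_++F_-)/2$, and $\Delta=(F_+-F_-)/2$. By (1),
$$f(w_{k+1})=\bar F(w_k)+h_k\Delta(w_k).$$
Taylor's formula gives, uniformly in $x>0$,

$$\Delta=-\tau xf'+O(\rho^3f),\qquad\bar F=f+\tau r\,xf'+\tfrac12\tau^2x^2f''+O(\rho^3f),\tag{9}$$

and $x\bar F'=xf'+O(\rho^2f)$. We have $\partial_yf_y=-x^2f_y'$ and $0\le\partial_y^2f_y\le2x^2f_y$. Applying these to the terms of $\bar F\in\mathcal C$ gives

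$$Q_{k,k+1}f(x)=\bar F\Bigl(\frac x{1+\tau\beta x}\Bigr)=\bar F-\tau\beta x^2f'+O\bigl(\rho^4(x+x^2)f\bigr).\tag{10}$$

Since $\tanh(\beta x)=\beta x+O(\rho^3x^3)$, it follows that
$$|\bar F+\tanh(\beta x)\Delta-Q_{k,k+1}f|\le C\rho^4(1+x^4)f(1).$$
Because $F_\pm\in\mathcal C$, (6) gives $|\langle g\,\Delta(w_k)(h_k-b_k)\rangle|\le C\eta f(1)$. With (4) and $\langle w_k^4\rangle\le B$, this proves the bound for one step. Apply it to $Q_{k+1,v}f$ and sum over $u\le k<v$. ∎

The reciprocal $1/W_k$ obeys a linear recursion. Starting from $W_u=x$, its solution is

$$W_v=\frac{x\mathcal E}{1+x\mathcal A},\qquad\mathcal E=\prod_{k=u}^{v-1}G_k,\qquad\mathcal A=\sum_{k=u}^{v-1}\tau_k\beta_k\prod_{l=u}^{k-1}G_l.\tag{11}$$

Both $\mathbb EG_k$ and $\mathbb EG_k^2$ are $1+O(\rho^2)$. Since $\tau_k\le r_k$,

$$\mathbb EG_k^{-1/2}=1-\tfrac12\tau_kr_k+\tfrac38\tau_k^2+O(\rho^3)\le1-c\rho^2.\tag{12}$$

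**Lemma 12 (Forgetting).** *Let $v\le t$ and $n=v-u\ge\rho^{-2}$. Put $W^\infty=\mathcal E/\mathcal A$ and $\phi=Q_{u,v}f_0$. Then $\phi\le\mathbb EW^\infty\le C$, and $R(x):=\mathbb EW^\infty-\phi(x)$ satisfies*

$$R(x)\le C\min(1,x^{-1/5}e^{-c\rho^2n}),\qquad\langle R(w_u)\rangle\le C(e^{-c\rho^2n}+\rho^2).$$

*Consequently $\langle|\phi(w_u)-1|\rangle\le C(e^{-c\rho^2n}+n\rho^4)$.*

*Proof.* Keep only the last $\lceil\rho^{-2}\rceil$ terms of $\mathcal A$. Then $1/W^\infty$ is at least a constant times the average of $\prod_{l=k}^{v-1}G_l^{-1}$ over those $k$. By convexity of $x^{-2}$, we get $\mathbb E(W^\infty)^2\le C$. By (11),

$$0\le W^\infty-W_v=\frac{W^\infty}{1+x\mathcal A}\le x^{-1/5}(W^\infty)^{6/5}\mathcal E^{-1/5}.$$

Hölder's inequality with exponents $5/3$ and $5/2$, together with (12), gives the bound on $R(x)$. To average it, split the rows at $w_u=e^{-c\rho^2n}$, use Lemma 9, and decrease $c$. The last claim follows because $\langle\phi(w_u)\rangle=1+O(n\rho^4)$ by Lemma 11. ∎

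### A.8 No hypothesis returns

**Proposition 13 (Regularity).** *For every $k<t$ we have $\langle w_th_k\rangle\le\rho\sqrt{s_t}-c\rho$. Consequently, round $t$ is regular.*

*Proof.* We first show that there is a constant $c_2>0$ such that

$$s_t\ge1+c_2\qquad\text{if }t\ge\rho^{-2}.\tag{13}$$

Squaring (1) and applying (6) to $w_u^2$ gives
$$s_{u+1}-s_u\ge\tau_u\beta_u\bigl((2+\nu)s_u^2-2\langle w_u^3\rangle-o(1)\bigr).$$
Here $\langle w_u^3\rangle=s_u+\langle w_u^2(w_u-1)\rangle\le s_u+\sqrt{B(s_u-1)}$. Thus $s_u$ rises by at least $c\rho^2$ whenever $s_u-1$ is below a small constant. It never falls by more than $C\rho^2$. This proves (13).

Now put $u=k+1$, $n=t-u$, and $n_0=\lceil\rho^{-5/2}\rceil$.

*Long lags.* If $n>n_0$, apply Lemmas 11 and 12 from time $t-n_0$ to time $t$, with $g=h_k$. They give
$$\langle w_th_k\rangle=\langle h_k\rangle+O(\rho^{3/2})\le(1+o(1))\rho.$$
By (13), this suffices.

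For $n\le n_0$, let $\phi=Q_{u,t}f_0$, so that $\phi(x)\le C(1+x)$. Lemma 11 gives $\langle w_th_k\rangle=\langle h_k\phi(w_u)\rangle+O(\rho^{3/2})$. By (9),
$$\phi(w_u)=\phi(w_k)-\tau_kh_kw_k\phi'(w_k)+O(\rho^2\phi(w_k)).$$
By (6) and Cauchy–Schwarz, $\langle h_k\phi(w_k)\rangle\le\beta_k\sqrt{s_k}\,\|\phi(w_k)\|+C\eta$. Since $\|\phi(w_k)\|=\|\phi(w_u)\|+O(\rho)$, we get

$$\langle w_th_k\rangle\le\rho\|\phi(w_u)\|-\tau_k\langle w_k\phi'(w_k)\rangle+o(\rho).\tag{14}$$

*Intermediate lags.* If $K_1\rho^{-2}\le n\le n_0$ with $K_1\ge1$, Lemma 12 gives $\|\phi(w_u)\|^2\le1+Ce^{-cK_1}+o(1)$. Fix $K_1$ so that this is at most $1+c_2/2$. Then (13), (14) and $\phi'\ge0$ give the claim.

*Short lags.* Let $n<K_1\rho^{-2}$. Apply Lemma 11 to both terms of the convex function $x^2/(1+\rho x)=(f_0-f_\rho)/\rho$, and then apply Jensen's inequality. This gives

$$s_t\ge\Bigl\langle\frac{\phi(w_u)^2}{1+\rho\phi(w_u)}\Bigr\rangle-O(\rho)\ge\|\phi(w_u)\|^2-O(\rho).$$

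In (11), with $v=t$, we have $\mathbb E\mathcal E^{-1/2}\le1$ and $\mathbb E\mathcal A\le C$. So with probability at least $1/2$, both $\mathcal E\ge1/16$ and $\mathcal A\le4C$. Hence
$$x\phi'(x)=\mathbb E\frac{x\mathcal E}{(1+x\mathcal A)^2}\ge c\qquad(x_0\le x\le4).$$
At least a quarter of the coordinates of $w_k$ lie in this range. The subtracted term in (14) is therefore at least $c\rho$, which proves the claim in this case too.

By Lemma 10 the cap $H_t$ is defined, and by Lemma 8 it contains a column. It therefore contains the maximizer $h_t$. Every vector in $H_t$ has edge at least $\langle w_tb_t\rangle-1/(\rho m)=\rho\sqrt{s_t}-o(\rho)$. Thus $j_t$ is new. ∎

This completes the induction and proves Theorem 2(c). The estimates above now hold throughout $t\le T_*$.

### A.9 The time-reversed inequality

Put $p_t=\beta_t(2-w_{t+1})$.

**Lemma 14 (Backward prediction).** *With high probability, every block of $n\le m$ consecutive regular rounds $u,\dots,u+n-1$ satisfies*

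$$\sum_{t=u}^{u+n-1}\bigl(\langle p_th_t\rangle-\tfrac12\|p_t\|^2\bigr)\le\tfrac12n\rho^2+C\log m.$$

*Proof.* Round the following numbers to multiples of $m^{-10}$: the coefficients $\alpha_t,d_t,\beta_t\in[0,1]$ of the block, and the coordinates of $\max(\log w_{u+n},-4m)$. Call the result the *code* of the block. There are $e^{O(m\log m)}$ possible codes.

Fix any code and any ordered list of $n$ distinct column indices, and denote these columns by $\hat h_t$. Starting from the terminal weights in the code, define backward in time

$$\hat w_t=\hat w_{t+1}e^{\hat\alpha_t\hat h_t-\hat d_t},\qquad\hat p_t=\hat\beta_t(2-\hat w_{t+1}).$$

The columns are independent and uniform, and $\hat p_t$ depends only on those later than $\hat h_t$. Integrate them out, earliest first, using $\cosh x\le e^{x^2/2}$. This gives

$$\mathbb E\exp\Bigl(m\sum_t\bigl(\langle\hat p_t\hat h_t\rangle-\tfrac12\|\hat p_t\|^2\bigr)\Bigr)\le1.$$

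Apply Markov's inequality and a union bound over $n$, the codes, and the at most $N^n$ lists. With high probability, every such sum is at most $n\log N/m+O(\log m)=n\rho^2/2+O(\log m)$.

For the code and list of an actual block, $\|\hat w_t-w_t\|_\infty\le m^{-7}$ throughout the block. Indeed, on untruncated rows the logarithms differ by at most $3m^{-9}$, and $w_t\le m$. On truncated rows both weights are below $e^{-2m}$. Replacing $\hat p_t$ by $p_t$ thus changes the sum by $o(1)$. ∎

**Proposition 15 (The second moment).** *Let $z_t=(2-\nu)s_t-2$. With high probability, $\sum_{t<T}z_t^2=o(T)$ uniformly for $\rho^{-2}\log^2m\le T\le T_*$.*

*Proof.* By (1) and (7),

$$\langle w_{t+1}h_t\rangle=\frac{r_t-\tau_t}{1-\tau_tr_t}=(1-\nu)\beta_ts_t+O(\rho^3),\qquad\|2-w_{t+1}\|^2=s_{t+1}=s_t+O(\rho).$$

Since $\rho^2=\beta_t^2s_t+O(\rho^4)$, it follows that

$$\langle p_th_t\rangle-\tfrac12\|p_t\|^2-\tfrac12\rho^2=-\beta_t^2z_t+O(\rho^3).$$

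Cut the first $T$ rounds into $\lceil T/m\rceil$ blocks of length at most $m$. Lemma 14 gives

$$-\sum_{t<T}\beta_t^2z_t\le C\lceil T/m\rceil\log m+CT\rho^3=o(T\rho^2).\tag{15}$$

In forward time, Jensen's inequality and (1), (2), (7) give

$$0\ge\langle\log w_T\rangle=\sum_{t<T}\bigl(d_t-\alpha_t\langle h_t\rangle\bigr)=\frac\nu2\sum_{t<T}\beta_t^2s_tz_t+O(T\rho^4).\tag{16}$$

Because $z_t^2=(2-\nu)s_tz_t-2z_t$, (15) and (16) imply $\sum_{t<T}\beta_t^2z_t^2=o(T\rho^2)$. Finally, $\beta_t\ge c\rho$. ∎

### A.10 Proof of Theorem 2

**Margins and edges.** The $s_t$ are bounded. By Proposition 15, they equal $s_*+o(1)$ in all but $o(T)$ rounds, where $s_*=1/(1-\nu/2)$. In those rounds (7) gives $r_t=(1+o(1))\rho\sqrt{s_*}$ and $\langle h_t\rangle=(1+o(1))\rho/\sqrt{s_*}$. By (2) and (3),

$$\theta_T=\frac{\sum_{t<T}d_t}{\Lambda_T}+O\Bigl(\frac{\log m}{T\rho}\Bigr)=(1+o(1))(1-\nu/2)\rho\sqrt{s_*}.$$

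Likewise,

$$\bar\theta_T=\frac{\sum_{t<T}\alpha_t\langle h_t\rangle}{\Lambda_T}=(1+o(1))\frac\rho{\sqrt{s_*}}.$$

By Lemma 4, both equal $(\sqrt{1-\nu/2}+o(1))\gamma$. This proves (a) and the statement about edges in (b).

**The law of the weights.** Let $\Gamma$ have the Gamma law with shape and rate $\kappa=2/\nu-1\ge1$. Integration by parts gives

$$\mathbb E\bigl[\Gamma^2f''(\Gamma)+((\kappa+1)\Gamma-\kappa\Gamma^2)f'(\Gamma)\bigr]=0\qquad(f\in\mathcal C).$$

By (9) and (10),

$$Q_{v,v+1}f-f=\frac{\tau_v^2}2\Bigl[x^2f''+\Bigl(\frac{2r_v}{\tau_v}x-\frac{2\beta_v}{\tau_v}x^2\Bigr)f'\Bigr]+O\bigl(\rho^3(1+x^2)f\bigr).$$

Here $2r_v/\tau_v=\kappa+1+O(\rho^2)$ and $2\beta_v/\tau_v=\kappa+O(|z_v|+\rho^2)$. Hence

$$|\mathbb EQ_{v,v+1}f(\Gamma)-\mathbb Ef(\Gamma)|\le C\rho^2(|z_v|+\rho)f(1).\tag{17}$$

Fix $K_2\ge1$, and let $u=t-\lceil K_2\rho^{-2}\rceil\ge0$. Each $f_y$ is $1$-Lipschitz, and $\mathbb E\Gamma^{-1/5}<\infty$. By Lemma 12, both $\langle Q_{u,t}f_y(w_u)\rangle$ and $\mathbb EQ_{u,t}f_y(\Gamma)$ are within $Ce^{-cK_2}+o(1)$ of $\mathbb Ef_y(W^\infty)$. Apply Lemma 11 to the first quantity and telescope (17) for the second. We get

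$$\sup_{y\ge0}\bigl|\langle f_y(w_t)\rangle-\mathbb Ef_y(\Gamma)\bigr|\le Ce^{-cK_2}+C\rho^2\sum_{v=u}^{t-1}|z_v|+o(1).$$

Average over $t<T$, discarding the first $\lceil K_2\rho^{-2}\rceil=o(T)$ rounds. By Proposition 15, the middle term has average $o(1)$. Since $K_2$ is arbitrary, the left side is $o(1)$ in all but $o(T)$ rounds.

The laws on $[0,\infty)$ with mean at most one form a weakly compact set. The functions $f_y$, $y>0$, are bounded and continuous, and their integrals determine a law through its Stieltjes transform. So in those rounds the empirical law of $w_t$ converges weakly to the law of $\Gamma$. The limit has a continuous distribution function, so the convergence holds in Kolmogorov distance. This proves (b). Corollary 3 is the case $\nu=1$. ∎
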